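\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{corollary}[thm]{Corollary}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\bm F}
\newcommand{\hF}{\widehat{\bm F}}
\newcommand{\pF}{\widehat{\bm F}^{\times}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\emp}{Emp}
\DeclareMathOperator{\empp}{Empp}
\DeclareMathOperator{\sgn}{sgn}

\title{Learning Utilities in Non-Truthful Auctions\\ without Pseudo-dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a first price auction, what a bid earns depends on how the opponents bid and on how their values are distributed. Fu and Lin (2020) proved, by way of pseudo-dimension, that with $n$ bidders $\tilde O(n/\eps^2)$ value samples determine the interim utilities of all monotone strategy profiles to within~$\eps$. We give a half-page proof whose only tool is Hoeffding's inequality. It yields a slightly smaller bound with explicit constants, and it covers all comparison-based tie-breaking rules and the all pay auction at once. A second, independent argument, by reflection, removes the logarithmic factors for the two standard tie-breaking rules: $O((n+\log(1/\delta))/\eps^2)$ samples suffice for confidence $1-\delta$. For constant $\delta$ this matches Fu and Lin's lower bound, of which we also give a short proof.
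\end{abstract}

\section{Introduction}

A bidder in a non-truthful auction weighs the price she offers against her chance of winning. That chance depends on the opponents' strategies and on the distribution of their values. When the distribution is known only through samples, one can replay the auction on the samples and average the outcomes. To use such averages in a search for equilibria, one needs a single set of samples to be accurate for every strategy profile the search might visit.

The main result of \citet[Theorem~3.3]{FL20} provides this guarantee for monotone strategies. For $n$ bidders with independent values in $[0,H]$, they show that
\begin{equation}\label{eq:FL}
O\left(\frac{H^2}{\eps^2}\left[n\log n\log\frac H\eps+\log\frac n\delta\right]\right)
\end{equation}
samples make all the averages $\eps$-accurate with probability at least $1-\delta$.\footnote{As usual, a logarithm inside $O(\cdot)$ is read as being at least $1$, and $\tilde O(\cdot)$ suppresses logarithmic factors.} Their proof has two layers. The first bounds the pseudo-dimension of the class of utility functions, by splitting it into subclasses and counting the sign patterns that each subclass can produce against arbitrary witnesses. The second is the uniform convergence theorem for classes of finite pseudo-dimension \citep[see][]{AB09}, which in turn rests on symmetrization, a covering number bound, and Hoeffding's inequality. The later paper of \citet{FL25} takes the same route, and we know of no other proof in the literature.

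In this work we show that both layers can be dropped. Hoeffding's inequality and one union bound give \eqref{eq:FL}, with the product $\log n\cdot\log(H/\eps)$ improved to a sum (Theorem~\ref{thm:main}). The entire proof is in Section~\ref{sec:proof}, and nothing after that section is needed for it.

\paragraph{Our Techniques.}
For a given value and bid, a bidder's utility is an affine function of her allocation, so only the probability of winning has to be learned. A monotone opponent bids below a given bid up to one quantile, ties with it up to a second quantile, and bids above it from there on. We cut the quantile space into equal cells and record only the two cells in which these changes occur. The record determines the allocation outside an event of small probability. There are few possible records, and they can all be listed \emph{before} sampling, so an ordinary union bound applies.

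The use of two positions per opponent comes from \citet{FL20}. Their positions are ranks within the sample, so their classification varies with the sample, and a general uniform convergence theorem is needed to exploit it. Placing the positions on a fixed grid of quantiles removes that need. The grid appears only in the analysis; the estimator is unchanged.

\paragraph{Tight Bounds.}
The upper and lower bounds of \citet{FL20} differ by logarithmic factors. We close this gap for constant $\delta$. Once a priority order for ties is fixed, a bidder wins exactly when the value profile lies in an orthant. L\'evy's reflection argument removes the constraints of an orthant one at a time, at a cost of a factor $2$ each. The resulting failure probability is at most $2^{n+1}\exp(-m\eps^2/(8H^2))$ with $m$ samples (Theorem~\ref{thm:tight}). The same bound holds on the empirical product distribution, and hence for learning equilibria (Section~\ref{sec:product}). Section~\ref{sec:lower} gives a short proof of the $\Omega(n/\eps^2)$ lower bound. We do not revisit Fu and Lin's results on costly search.

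\paragraph{Additional Related Works.}
Our probabilistic tools are classical; the contribution lies in reducing the auction problem to them. Enclosing each function of a class between two functions from a finite list is the bracketing method, familiar from the Glivenko--Cantelli theorem. \citet{HNWW01} combined a grid with Hoeffding's inequality to bound the star discrepancy of random points, and our main proof adapts that argument. In auction theory, \citet{CD17} compare product distributions one coordinate at a time. That approach also avoids pseudo-dimension, but the $n$ errors add up, and here it would give a bound quadratic in~$n$.

The logarithm-free rate for orthants is known. \citet{HNWW01} derived it from general results of Talagrand and Haussler on VC classes, and \citet{A11} and \citet{AH14} obtained explicit constants by dyadic chaining. We instead combine symmetrization \citep[see][]{GZ84} with the multiparameter form of L\'evy's inequality \citep[see][and, for related maximal inequalities, \citealp{W69}]{PP73}. Both steps are proved below. Our passage to product distributions uses the permutation argument of \citet[Lemma~3.10]{FL20}, which is related to an inequality of \citet{DHP16}.

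\section{Preliminaries on Auctions}

\paragraph{Auctions.}
One item is offered to bidders $i\in[n]=\{1,\dots,n\}$. We take $n\ge2$, since with one bidder there is nothing to estimate. The value profile $\bm v$ has distribution $\F=\prod_iF_i$, where $F_i$ is supported on $T_i\subseteq[0,H]$. On bids $\bm b\in[0,H]^n$, bidder $i$ gets the item with probability $x_i(\bm b)$. Her \emph{ex post utility} $U_i(v_i,\bm b)$ equals $(v_i-b_i)x_i(\bm b)$ in the \emph{first price auction} and $v_ix_i(\bm b)-b_i$ in the \emph{all pay auction}.

A unique highest bidder wins. A tie for the highest bid is settled by a uniform lottery among the tied bidders under the \emph{random-allocation} rule, and leaves the item unsold under the \emph{no-allocation} rule. Both rules are \emph{comparison-based}, meaning that there are fixed functions $g_i:\{-1,0,1\}^{n-1}\to[0,1]$ with
\[
x_i(\bm b)=g_i\big((\sgn(b_j-b_i))_{j\ne i}\big).
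\]
This class also contains all the deterministic rules to which \citet{FL20} extend their theorem in a footnote.

\paragraph{Strategies and Equilibrium.}
A \emph{strategy} is a map $b_j(\cdot):T_j\to[0,H]$, and it is \emph{monotone} if it is non-decreasing. We regard a monotone strategy as defined on all of $\R$, through its monotone extension $v\mapsto\sup(\{0\}\cup\{b_j(w):w\in T_j,\ w\le v\})$.

For a distribution $P$ on value profiles, write $P[f]$ for the expectation of a function $f$ under $P$, and let
\[
u_i^P(v_i,b_i,\bm b_{-i}(\cdot))=\E_{\bm w\sim P}\big[U_i(v_i,b_i,\bm b_{-i}(\bm w_{-i}))\big].
\]
The true \emph{interim utility} is $u_i^{\F}$. For a product distribution $P$, a profile $\bm b(\cdot)$ is an \emph{$\eps$-Bayes Nash equilibrium} ($\eps$-BNE) on $P$ if no bidder $i$, at any value $v_i\in T_i$, can raise $u_i^P$ by more than $\eps$ by changing her bid.

\section{Sample Complexity of Utility Estimation}

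Let $\bm s=(\bm s^1,\dots,\bm s^m)$ consist of $m$ independent draws from $\F$.

\begin{defn}
An algorithm $\mathcal A$ \emph{$(\eps,\delta)$-learns monotone utilities with $m$ samples} if, for every product distribution $\F$, the following holds with probability at least $1-\delta$: for all monotone profiles $\bm b(\cdot)$, all $i\in[n]$ and all $v_i\in T_i$,
\[
\big|\mathcal A(\bm s,i,v_i,\bm b(\cdot))-u_i^{\F}(v_i,b_i(v_i),\bm b_{-i}(\cdot))\big|<\eps.
\]
\end{defn}

\subsection{Upper Bound on Sample Complexity}

We analyze the same estimator as \citet{FL20}.

\begin{defn}
The \emph{empirical distribution} $\hF$ puts mass $1/m$ on each sample. The estimator $\emp$ outputs $u_i^{\hF}(v_i,b_i(v_i),\bm b_{-i}(\cdot))$.
\end{defn}

\begin{thm}\label{thm:main}
Consider a first price or all pay auction with any comparison-based rule. For all $\eps>0$ and $\delta\in(0,1)$, the estimator $\emp$ $(\eps,\delta)$-learns monotone utilities with $m$ samples whenever
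\begin{equation}\label{eq:main}
m\ \ge\ \frac{2H^2}{\eps^2}\left[2n\ln\left\lceil\frac{4nH}{\eps}\right\rceil+\ln\frac{2n}{\delta}\right].
\end{equation}
\end{thm}

Since $\ln\lceil 4nH/\eps\rceil=O(\log n+\log(H/\eps))$, the right side of \eqref{eq:main} is within the bound \eqref{eq:FL}. Theorem~\ref{thm:main} therefore contains Fu and Lin's theorem.

\subsubsection{Quantile Grids and the Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We use the inequality of \citet{H63}: for a fixed function $f$ with values in $[0,1]$ and any $z>0$, each of the events $\hF[f]\ge\F[f]+z$ and $\hF[f]\le\F[f]-z$ has probability at most $e^{-2mz^2}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eta=\eps/H$ and $K=\lceil4n/\eta\rceil$. A bidder $i$, a bid $b_i$ and monotone strategies $\bm b_{-i}(\cdot)$ define an \emph{allocation function} $a(\bm w)=x_i(b_i,\bm b_{-i}(\bm w_{-i}))$. Utility is affine in the allocation, with slope in $[-H,H]$, so for any distribution $P$,
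\begin{equation}\label{eq:affine}
\big|u_i^P(v_i,b_i,\bm b_{-i}(\cdot))-u_i^{\F}(v_i,b_i,\bm b_{-i}(\cdot))\big|\le H\,\big|P[a]-\F[a]\big|.
\end{equation}
It thus suffices to show that, with probability at least $1-\delta$, every allocation function has $|\hF[a]-\F[a]|<\eta$.

\emph{Quantiles.} Generate each value as $w_j=q_j(t_j)$, where $t_j$ is uniform on $(0,1)$ and $q_j$ is the non-decreasing quantile function of $F_j$. From now on we view $a$ as a function of $\bm t$, and $\F$ and $\hF$ as the true and empirical distributions of $\bm t$. Since $b_j(q_j(\cdot))$ is non-decreasing, there are $0\le\alpha_j\le\beta_j\le1$ such that opponent $j$ bids less than $b_i$ for $t_j<\alpha_j$, exactly $b_i$ for $\alpha_j<t_j<\beta_j$, and more than $b_i$ for $t_j>\beta_j$.

\emph{Rounding.} Partition $[0,1]$ into $K$ intervals of length $1/K$, called cells. For each $j\ne i$, mark the cell containing $\alpha_j$ and the cell containing $\beta_j$. Let $B$ be the event that some opponent's quantile lies in one of her marked cells, so that $\F(B)\le2(n-1)/K<\eta/2$. Set
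\[
(a^-,a^+)=(0,1)\ \text{ on }B,\qquad a^-=a^+=a\ \text{ outside }B.
\]
Outside $B$, opponent $j$ bids below, at or above $b_i$ according as $t_j$ lies to the left of, between or to the right of her marked cells. As the rule is comparison-based, the pair $(a^-,a^+)$ is determined by $i$ and the marks. Hence there are at most $nK^{2n}$ such pairs, and they do not depend on the samples.

\emph{Union bound.} By Hoeffding's inequality, except with probability $2nK^{2n}e^{-m\eta^2/2}\le\delta$, every pair satisfies $\hF[a^+]<\F[a^+]+\eta/2$ and $\hF[a^-]>\F[a^-]-\eta/2$. In that case every allocation function satisfies
\[
\hF[a]\le\hF[a^+]<\F[a^+]+\frac\eta2\le\F[a]+\F(B)+\frac\eta2<\F[a]+\eta,
\]
and in the same way $\hF[a]\ge\hF[a^-]>\F[a]-\eta$.
\end{proof}

\subsubsection{Reflection and the Removal of Logarithmic Factors}

For the two standard rules, a different argument gives the optimal dependence on $n$ and $\eps$.

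\begin{thm}\label{thm:tight}
Consider a first price or all pay auction with the random-allocation or no-allocation rule. For all $\eps>0$ and $\delta\in(0,1)$, the estimator $\emp$ $(\eps,\delta)$-learns monotone utilities with $m$ samples whenever
\begin{equation}\label{eq:tight}
m\ \ge\ \frac{8H^2}{\eps^2}\left[(n+1)\ln2+\ln\frac1\delta\right].
\end{equation}
\end{thm}

An \emph{orthant} is a set $A=I_1\times\dots\times I_n$ in which each $I_j\subseteq\R$ is downward closed (possibly empty or all of $\R$). Let $\Delta(P)=\sup_A|P(A)-\F(A)|$, the supremum being over orthants.\footnote{The indicator of any orthant is a pointwise limit of indicators of closed orthants with rational corners. The supremum may therefore be restricted to that countable family, which settles measurability.}

\begin{lemma}\label{lem:orthant}
Under either rule, $|P[a]-\F[a]|\le\Delta(P)$ for every allocation function $a$ and every distribution $P$.
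\end{lemma}
\begin{proof}
It suffices to write $a$ as an average of indicators of orthants. Under no-allocation, $i$ wins if and only if $b_j(w_j)<b_i$ for all $j\ne i$, and by monotonicity this defines an orthant. Random-allocation can be implemented by ranking the bidders uniformly at random and resolving ties by rank. Given the ranking, $i$ wins if and only if $b_j(w_j)<b_i$ for all $j$ ranked above her and $b_j(w_j)\le b_i$ for all $j$ ranked below her. This again defines an orthant.
\end{proof}

The next lemma is the multiparameter L\'evy inequality in the form we need.

\begin{lemma}\label{lem:reflect}
Fix points $\bm s^1,\dots,\bm s^m\in\R^n$, and let $\sigma_1,\dots,\sigma_m$ be independent uniform signs. Let $Z=\max_A|\sum_k\sigma_k\one_A(\bm s^k)|$, the maximum being over orthants. Then $\E\, e^{\lambda Z}\le2^{n+1}e^{m\lambda^2/2}$ for all $\lambda>0$.
\end{lemma}
\begin{proof}
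Let $\mathcal O_j$ consist of the orthants with $I_\ell=\R$ for all $\ell>j$, and let $Z_j$ be the maximum restricted to $\mathcal O_j$. Then $Z_n=Z$ and $Z_0=|\sum_k\sigma_k|$. We claim that
\begin{equation}\label{eq:levy}
\Pr[Z_j\ge z]\le2\Pr[Z_{j-1}\ge z]\qquad\text{for all }j\in[n],\ z>0.
\end{equation}
Relabel the points so that $s_j^1\le\dots\le s_j^m$, and put $S_r(A)=\sum_{k\le r}\sigma_k\one_A(\bm s^k)$. The constraint on coordinate $j$ retains an initial segment of the points. So if $Z_j\ge z$, then $|S_r(A)|\ge z$ for some $r\in[m]$ and some $A\in\mathcal O_{j-1}$. Reveal the signs in order, stop at the first $r$ for which such an $A$ exists, and choose $A$ as a function of the revealed signs. Conditionally on those signs, $S_m(A)-S_r(A)$ is symmetric. With probability at least $1/2$ it is zero or has the sign of $S_r(A)$, and then $Z_{j-1}\ge|S_m(A)|\ge z$. This proves \eqref{eq:levy}.

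Applying \eqref{eq:levy} $n$ times gives
\[
\E\, e^{\lambda Z}=1+\int_0^\infty\lambda e^{\lambda z}\Pr[Z\ge z]\,\mathrm dz\le2^n\,\E\, e^{\lambda Z_0}\le2^{n+1}(\cosh\lambda)^m\le2^{n+1}e^{m\lambda^2/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Let $\tilde{\bm s}$ be an independent copy of $\bm s$, let the signs $\sigma_k$ be independent of both, and put $D_k(A)=\one_A(\bm s^k)-\one_A(\tilde{\bm s}^k)$. Let $Z$ and $\tilde Z$ be the maxima of Lemma~\ref{lem:reflect} for $\bm s$ and $\tilde{\bm s}$. For $\lambda>0$,
\[
\E\, e^{\lambda m\Delta(\hF)}
\le\E\, e^{\lambda\max_A|\sum_kD_k(A)|}
=\E\, e^{\lambda\max_A|\sum_k\sigma_kD_k(A)|}
\le\E\, e^{\lambda(Z+\tilde Z)}
\le\E\, e^{2\lambda Z}.
\]
The first step is Jensen's inequality, since $\E[\sum_kD_k(A)\mid\bm s]=m(\hF(A)-\F(A))$. The second holds because exchanging $\bm s^k$ with $\tilde{\bm s}^k$ negates $D_k$ and preserves the joint distribution. The last two are the triangle and Cauchy--Schwarz inequalities. Lemma~\ref{lem:reflect}, applied conditionally on $\bm s$, now yields
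\begin{equation}\label{eq:mgf}
\E\, e^{\lambda m\Delta(\hF)}\le2^{n+1}e^{2m\lambda^2}.
\end{equation}
With $\eta=\eps/H$ and $\lambda=\eta/4$, Markov's inequality gives $\Pr[\Delta(\hF)\ge\eta]\le2^{n+1}e^{-m\eta^2/8}\le\delta$. Lemma~\ref{lem:orthant} and \eqref{eq:affine} complete the proof.
\end{proof}

\subsubsection{Empirical Product Distributions and Equilibria}\label{sec:product}

Values are generally correlated under $\hF$, whereas our equilibria are defined for independent values. Following \citet{FL20}, we therefore also consider the product of the marginals.

\begin{defn}
The \emph{empirical product distribution} $\pF$ is the product of the $n$ marginals of $\hF$. The estimator $\empp$ outputs $u_i^{\pF}(v_i,b_i(v_i),\bm b_{-i}(\cdot))$.
\end{defn}

\begin{thm}\label{thm:product}
Theorem~\ref{thm:tight} holds for $\empp$ as well, with the same bound \eqref{eq:tight}.
\end{thm}
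\begin{proof}
Let $\pi_1,\dots,\pi_n$ be independent uniform permutations of $[m]$, independent of $\bm s$. Let $\hF_\pi$ be the empirical distribution of the vectors $(s_1^{\pi_1(k)},\dots,s_n^{\pi_n(k)})$, $k\in[m]$. For fixed $\bm s$, each of these vectors has distribution $\pF$, so $\pF=\E_\pi\hF_\pi$. By convexity,
\[
e^{\lambda m\Delta(\pF)}\le\E_\pi\, e^{\lambda m\Delta(\hF_\pi)}.
\]
For fixed $\pi$, the vectors are $m$ independent draws from $\F$, because $\F$ is a product. Taking expectations over $\bm s$ therefore gives \eqref{eq:mgf} with $\pF$ in place of $\hF$, and the proof ends as before.
\end{proof}

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:tight}, with probability at least $1-\delta$ the following holds for all $\eps'\ge0$: every monotone $\eps'$-BNE on either of $\F$ and $\pF$ is an $(\eps'+2\eps)$-BNE on the other.
\end{corollary}
\begin{proof}
Constant strategies are monotone, so Theorem~\ref{thm:product} covers the prescribed bid and every deviation in $[0,H]$. The gain from a deviation thus changes by at most $2\eps$. A deviation above $H$, if allowed, always wins and has the same utility on both distributions.
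\end{proof}

\subsection{Lower Bound on Sample Complexity}\label{sec:lower}

For completeness we reprove Theorem~3.15 of \citet{FL20}, with better constants. The hard instances are theirs, up to parametrization. We replace their counting argument by the averaging method of \citet{A83}.

\begin{thm}\label{thm:lower}
Let $H=1$, $0<\eps\le1/200$ and $0<\delta\le1/20$. In the first price auction, no algorithm $(\eps,\delta)$-learns monotone utilities with $m\le(n-1)/(8\cdot10^4\,\eps^2)$ samples.
\end{thm}
\begin{proof}
Let $d=n-1$, $\gamma=100\eps\le1/2$ and $\mu_\pm=(1\pm\gamma)/d$. For $\theta\in\{+,-\}^d$, bidder $j\le d$ has value $\min\{1,N_j\}$, where $N_j$ is Poisson with mean $\mu_{\theta_j}$. Bidder $n$ has value $1$ and bids $1/2$. If the opponents in $J\subseteq[d]$ bid their values and the others bid $0$, her interim utility is
\[
u_\theta(J)=\frac12\exp\Big(-\sum_{j\in J}\mu_{\theta_j}\Big).
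\]
Suppose $\theta$ and $\theta'$ differ in $h$ coordinates, and let $J$ consist of at least $h/2$ coordinates on which they differ in the same direction. The two sums in the exponent lie in $[0,3/2]$ and differ by at least $\gamma h/d$. Since $2e^{3/2}<9$, we get $|u_\theta(J)-u_{\theta'}(J)|\ge\gamma h/(9d)$.

Given a learning algorithm, choose $\hat\theta$ so that $u_{\hat\theta}$ is closest to its estimates in the maximum norm over $J$. Let $h$ be the Hamming distance from $\hat\theta$ to the true $\theta$. When the algorithm succeeds, $\max_J|u_{\hat\theta}(J)-u_\theta(J)|\le2\eps$, so $h\le0.18d$. Hence $\E h\le(0.18+\delta)d\le0.23d$ for every~$\theta$.

Now take two vectors that differ only in coordinate $j$. By data processing and $\ln y\le y-1$, the KL divergence of the sample distribution with $\theta_j=-$ from the one with $\theta_j=+$ is at most
\[
m\Big(\mu_-\ln\frac{\mu_-}{\mu_+}+\mu_+-\mu_-\Big)\le\frac{m(\mu_+-\mu_-)^2}{\mu_+}\le\frac{4m\gamma^2}{d}\le\frac12.
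\]
By Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, their total variation distance is at most $1/2$. So for uniformly random $\theta$ we have $\Pr[\hat\theta_j\ne\theta_j]\ge\frac12(1-\frac12)=\frac14$ for every $j$. This gives $\E h\ge d/4$, a contradiction.
\end{proof}

\section{Conclusion}

Utilities of monotone strategies can be learned because each opponent affects a bid only through two quantiles, and these need to be located only coarsely. This observation and Hoeffding's inequality prove the theorem of \citet{FL20}. For the first price auction with either standard tie-breaking rule, Theorems~\ref{thm:tight} and~\ref{thm:lower} further show that the sample complexity is $\Theta(n/\eps^2)$ for $H=1$, small $\eps$ and fixed $\delta\le1/20$.

Both upper bounds use the linear order on each bidder's types. Whether some other structure can play this role in multi-item auctions, a question raised by \citet{FL20}, is not answered by our arguments.

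\begin{thebibliography}{99}

\bibitem[Aistleitner(2011)]{A11}
C.~Aistleitner. Covering numbers, dyadic chaining and discrepancy. \emph{Journal of Complexity}, 27:531--540, 2011.

\bibitem[Aistleitner and Hofer(2014)]{AH14}
C.~Aistleitner and M.~Hofer. Probabilistic discrepancy bound for Monte Carlo point sets. \emph{Mathematics of Computation}, 83:1373--1381, 2014.

\bibitem[Anthony and Bartlett(2009)]{AB09}
M.~Anthony and P.~L. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 2009.

\bibitem[Assouad(1983)]{A83}
P.~Assouad. Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris S\'er. I}, 296:1021--1024, 1983.

\bibitem[Cai and Daskalakis(2017)]{CD17}
Y.~Cai and C.~Daskalakis. Learning multi-item auctions with (or without) samples. In \emph{FOCS}, 2017. arXiv:1709.00228.

\bibitem[Devanur et~al.(2016)]{DHP16}
N.~R. Devanur, Z.~Huang, and C.-A. Psomas. The sample complexity of auctions with side information. In \emph{STOC}, 2016.

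\bibitem[Fu and Lin(2020)]{FL20}
H.~Fu and T.~Lin. Learning utilities and equilibria in non-truthful auctions. In \emph{NeurIPS}, 2020. Full version: arXiv:2007.01722.

\bibitem[Fu and Lin(2025)]{FL25}
H.~Fu and T.~Lin. Learning to coordinate bidders in non-truthful auctions. arXiv:2507.02801, 2025.

\bibitem[Gin\'e and Zinn(1984)]{GZ84}
E.~Gin\'e and J.~Zinn. Some limit theorems for empirical processes. \emph{Annals of Probability}, 12:929--989, 1984.

\bibitem[Heinrich et~al.(2001)]{HNWW01}
S.~Heinrich, E.~Novak, G.~W. Wasilkowski, and H.~Wo\'zniakowski. The inverse of the star-discrepancy depends linearly on the dimension. \emph{Acta Arithmetica}, 96:279--302, 2001.

\bibitem[Hoeffding(1963)]{H63}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Paranjape and Park(1973)]{PP73}
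S.~R. Paranjape and C.~Park. Laws of iterated logarithm of multiparameter Wiener processes. \emph{Journal of Multivariate Analysis}, 3:132--136, 1973.

\bibitem[Wichura(1969)]{W69}
M.~J. Wichura. Inequalities with applications to the weak convergence of random processes with multi-dimensional time parameters. \emph{Annals of Mathematical Statistics}, 40:681--687, 1969.

\end{thebibliography}
\end{document}
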